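# The finite-sample law of skewness and kurtosis characterises normality: corners, kernels and entire functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The large-sample null law of sample skewness $S_n$ and kurtosis $K_n$ is shared by every parent whose first eight moments are those of a normal law. We show that the exact law is shared by no non-normal parent. First, for each fixed $n\ge3$, an i.i.d. sample for which $(S_n^2,K_n)$ has its Gaussian law is normal. No density, symmetry or moment is assumed. Second, it is enough that the likelihood ratio of this pair be continuous near one corner of its support and constant along an arbitrarily short piece of one edge. The conclusion also holds when the parent is itself random, so different departures from normality cannot cancel. Third, for every $\varepsilon>0$ some polynomial in $(S_n^2,K_n)$ has null mean zero and, under any continuous parent, mean at least the Kolmogorov distance to the normal family minus $\varepsilon$. This gives uniformly consistent tests from the skewness and kurtosis of many short samples with unrelated parents.

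## 1 Introduction

Given a non-constant sample $X_1,\dots,X_n$, put $U_i=(X_i-\bar X)/\{\sum_j(X_j-\bar X)^2\}^{1/2}$. Its skewness and kurtosis are $S_n=\sqrt n\sum_iU_i^3$ and $K_n=n\sum_iU_i^4$. The statistic of Jarque and Bera (1987),
$$
\mathrm{JB}_n=\frac n6S_n^2+\frac n{24}(K_n-3)^2, \tag{1}
$$
depends on the data only through Pearson's pair $T_n=(S_n^2,K_n)$. A standard objection to tests built on this pair is that two moments cannot identify a distribution. Asymptotically the objection is correct, since the limiting law of $\sqrt n(S_n,K_n-3)$ involves only eight moments of the parent. We prove that the exact law behaves differently: *at any single sample size $n\ge3$, the pair $T_n$ has its Gaussian law only if the parent is normal* (Theorem 3).

The information is found at the boundary of the support. One corner of the support is the image of samples with two equal outliers. Along an edge leaving that corner, $n-2$ observations coincide and two remain free (Section 2). The free observations are independent and identically distributed, so the probability near the edge defines a positive semidefinite kernel. If this kernel is the Gaussian one, the parent has an entire density whose growth is controlled in a family of complex cones (Theorem 1). The opening of these cones is just large enough to force normality (Theorem 2).

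Because it uses only an upper bound on a positive kernel, the argument also applies when the parent is drawn at random. A separation argument then shows that finitely many product moments of $T_n$ certify normality to any prescribed accuracy (Theorem 4). Section 5 derives the resulting tests. Section 6 discusses the scalar statistic (1), for which the question remains open when $n\ge4$.

Exact theory for $S_n$ and $K_n$ has concentrated on the direct problem of finding the Gaussian law. Fisher (1930) and McKay (1933) found the density of $S_n$ for $n=3$ and $n=4$. Lawford (2026), our starting point, represents the joint density by a discriminant integral, evaluates it for $n\le5$, and traces its singularities to collisions among residuals. Takemura, Matsui and Kuriki (2006) prove local optimality properties of the two statistics at fixed $n$.

The inverse problem has been studied for the whole vector $U$. Answering a question of Kolmogorov, Zinger (1956) proved that uniformity of $U$ on its sphere characterises normality when $n\ge6$. Zinger and Linnik (1964) showed that equality of its density at three suitable points is enough. Prokhorov (1965) and Zinger and Kagan (1977) treated other parents; see Kagan, Linnik and Rao (1973, Chapter 13). Linnik (1956) considered recovery from one statistic, homogeneous of positive degree. On the analytic side, Theorem 2 belongs to the tradition of the uniqueness theorem of Hardy (1933). The continuation of a dilation kernel has a close precedent in Hedenmalm (2012), and the comparison of positive kernels goes back to Aronszajn (1950).

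The present results differ from those of Zinger's type in the amount of information used. For $n\le4$ the pair $T_n$ determines $U$ up to order and sign. For $n\ge5$ it discards $n-4$ dimensions and no longer determines the shapes of subsamples, so the problem does not reduce to a smaller sample size. Our contributions are the characterisation by two statistics at every $n$, its local form, its validity for mixtures, and the moment certificate.

## 2 Residual geometry and the two-outlier corner

Fix $n\ge3$ and put $m=n-2$. Throughout, $\mu$ is a random continuous (that is, atomless) probability law on $\mathbb R$, and $X_1,\dots,X_n$ are i.i.d. with law $\mu$ given $\mu$. Ordinary sampling is the case of non-random $\mu$. Continuity is exactly the condition for $T_n$ to be defined almost surely.

We write $\mathrm P_0,\mathrm E_0$ for standard normal sampling, $L$ for the unconditional law of $T_n$, and $L_0$ for its law under $\mathrm P_0$. The range $\mathcal T$ of $T_n$ is compact. Constants $C$ may change from line to line.

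Let
$$
A=\frac1m\sum_{i\le m}X_i,\qquad V^2=\sum_{i\le m}(X_i-A)^2,\qquad D_1=X_{n-1}-A,\qquad D_2=X_n-A .
$$
If $D_1+D_2\ne0$, the map $x\mapsto2(x-A)/(D_1+D_2)$ preserves $T_n$ and brings the sample to the normal form
$$
y(v,w)=(v_1,\dots,v_m,\,1+w,\,1-w),\qquad \textstyle\sum_iv_i=0 .
$$
Put $q=\|v\|^2$ and $r=w^2$. The two-outlier sample $y(0,0)$ has skewness $S^*=(n-4)/\{2(n-2)\}^{1/2}$ and kurtosis $K^*=1+S^{*2}$. We call $\tau=(S^{*2},K^*)$ the *corner*, and the curve $w\mapsto T_n\{y(0,w)\}$ the *edge*. Our hypothesis is the following.

> **Condition (E).** On some neighbourhood $\mathcal N$ of $\tau$, the law $L$ has a continuous density $\rho$ with respect to $L_0$, and $\rho(T_n\{y(0,w)\})$ equals a constant $c$ for all sufficiently small $|w|$.

It holds in particular when $L=L_0$. The first lemma shows that, near the corner, skewness and kurtosis recover $q$ and $r$ up to a small error.

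**Lemma 1.** *Assume (E). There are $\delta>0$, an open neighbourhood $O$ of $(S^*,K^*)$ and smooth functions $\tilde q,\tilde r$ on $O$ with the following properties. Let $\mathcal A$ be the event that $\|v\|<\delta$, $|w|<\delta$ and $(S_n,K_n)(y)\in O$, and evaluate $\tilde q,\tilde r$ at $(S_n,K_n)(y)$. On $\mathcal A$,*
$$
|\tilde q-q|+|\tilde r-r|\le Cq^{3/2}\le q/2 . \tag{2}
$$
*For every bounded Borel function $G$,*
$$
\mathrm E\{G(\tilde q,\tilde r)\mathbf 1_{\mathcal A}\}=\mathrm E_0\{G(\tilde q,\tilde r)\mathbf 1_{\mathcal A}\,\rho(T_n)\}. \tag{3}
$$

*Proof.* *Coordinates.* The first four power sums of $y(v,w)$ are
$$
(2,\ 2+q+2r,\ 2+6r,\ 2+12r+2r^2)+\textstyle(0,\ 0,\ \sum v_i^3,\ \sum v_i^4).
$$
The second vector is $O(q^{3/2})$. Skewness and kurtosis are smooth functions of the power sums; let $\Theta(q,r)$ be their value at the first vector.

At $(2,2,2,2)$ the map from power sums to skewness and kurtosis is a submersion. The kernel of its differential is spanned by the translation direction $(n,4,6,8)$ and the dilation direction $(2,4,6,8)$. Together with the $q$ and $r$ directions, $(0,1,0,0)$ and $(0,2,6,12)$, these form a basis of $\mathbb R^4$. Hence $\Theta$ is a local diffeomorphism at the origin. With $(\tilde q,\tilde r)=\Theta^{-1}$, we obtain (2) for a sufficiently small $\delta\le\frac14$.

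*Removing the labels.* With $Z_i=\sqrt n\,U_i$,
$$
K_n-1-S_n^2=n^{-1}\textstyle\sum_i(Z_i^2-S_nZ_i-1)^2. \tag{4}
$$
A sample with $(S_n,K_n)=(S^*,K^*)$ therefore takes two values. The skewness of a two-valued sample decreases strictly with the number of upper values, so that number is two. By compactness of the residual sphere, we can choose $O$ so small that every sample with $(S_n,K_n)\in O$ has $\|v\|,|w|<\delta$ once its two largest entries are placed last. We also require that $(s^2,k)\in\mathcal N$ whenever $(s,k)\in O$.

A permutation of the sample then belongs to $\mathcal A$ if and only if, for some sign $\sigma$, it places the two largest entries of $\sigma X$ last and $(\sigma S_n,K_n)\in O$. The sum of $G(\tilde q,\tilde r)\mathbf 1_{\mathcal A}$ over all permutations is thus
$$
2\,m!\sum_{\sigma=\pm1}\{(G\circ\Theta^{-1})\mathbf 1_O\}(\sigma S_n,K_n).
$$
This is a function of $T_n$ that vanishes outside $\mathcal N$. Exchangeability under $\mathrm P$ and $\mathrm P_0$ gives (3). ∎

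**Remark 1.** By (2), $\tilde q\ge0$ near the corner, with equality only when $v=0$. The edge is therefore part of the boundary of the support. For $n=4$ the corner is the node of Lawford's curvilinear triangle. For $n=3$ one always has $v=0$, and the edge is an end piece of the segment $\mathcal T$.

## 3 A kernel inequality

We do not yet know that $\mu$ has a density. Its lower derivative $d_\mu(a)=\liminf_{h\downarrow0}\mu([a-h,a+h])/(2h)$ is positive for $\mu$-almost every $a$, by the differentiation theorem for measures. Reset $d_\mu$ to $1$ where it is infinite, and put $\lambda_\mu=d_\mu^{\,m-1}\mu$. This measure is $\sigma$-finite and equivalent to $\mu$. If $\mu$ has a continuous density $f$, then $\lambda_\mu(da)=f(a)^m\,da$.

For a test function $\chi$ and $b\neq0$, define
$$
M_\chi(a,b)=\int\chi\Bigl(\frac{x-a}b\Bigr)\mu(dx),\qquad Q(x,z)=x^2+z^2-\frac{(x+z)^2}n .
$$

**Proposition 1.** *Assume (E). There are an interval $I=(1-\eta,1+\eta)$, with $0<\eta<1$, and a constant $C$ such that every real $\chi\in C_c(I)$ satisfies*
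$$
\mathrm E\iint M_\chi(a,b)^2|b|^{m-2}\lambda_\mu(da)\,db\le C\iint\frac{\chi(x)\chi(z)}{Q(x,z)^{(m+1)/2}}\,dx\,dz . \tag{5}
$$

*Proof.* Choose $\eta<\delta/2$ so that, for $|w|\le2\eta$, the sample $y(0,w)$ has $(S_n,K_n)\in O$ and $\rho(T_n)=c$. Let $\omega(t)=\min\{1,(2-|t|)_+\}$ and
$$
F_\varepsilon=\int_{\mathbb R}\chi(D_1/b)\,\chi(D_2/b)\,\omega\Bigl(\frac{V^2}{\varepsilon^2b^2}\Bigr)\frac{db}{|b|}.
$$
This statistic is invariant under all invertible affine maps of the line. Evaluation on the normal form gives $F_\varepsilon=\Lambda(q/\varepsilon^2,r)$, where
$$
\Lambda(t,r)=\int_0^\infty\chi\Bigl(\frac{1+|r|^{1/2}}b\Bigr)\chi\Bigl(\frac{1-|r|^{1/2}}b\Bigr)\omega(t/b^2)\frac{db}b .
$$
The function $\Lambda$ is continuous and has compact support in $\mathbb R\times(-\eta^2,\eta^2)$.

*Comparison with the null.* Put $\tilde F_\varepsilon=\Lambda(\tilde q/\varepsilon^2,\tilde r)\mathbf 1_{\mathcal A}$. For small $\varepsilon$, both $F_\varepsilon$ and $\tilde F_\varepsilon$ vanish outside
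$$
\mathcal B_\varepsilon=\mathcal A\cap\{\tilde q\le C\varepsilon^2,\ |\tilde r|\le2\eta^2\}.
$$
On this event, (2) shows that $q=O(\varepsilon^2)$ and that the two points at which $\Lambda$ is evaluated differ by $O(\varepsilon)$. Thus $F_\varepsilon-\tilde F_\varepsilon\to0$ and $\rho(T_n)\to c$ uniformly on $\mathcal B_\varepsilon$.

Under $\mathrm P_0$, $V^2$ is chi-squared on $m-1$ degrees of freedom (zero if $m=1$) and independent of $(D_1,D_2)$. Hence $\mathrm P_0(\mathcal B_\varepsilon)=O(\varepsilon^{m-1})$, and (3) gives the same bound for $\mathrm P(\mathcal B_\varepsilon)$. Applying (3) to $\tilde F_\varepsilon$ now yields
$$
\mathrm EF_\varepsilon=c\,\mathrm E_0F_\varepsilon+o(\varepsilon^{m-1}). \tag{6}
$$

*The null value.* The quantity $\varepsilon^{1-m}\mathrm E_0\,\omega\{V^2/(\varepsilon b)^2\}$ is bounded by, and converges to, a constant multiple of $|b|^{m-1}$. The null density of $(D_1,D_2)$ is proportional to $e^{-Q/2}$. Substituting $(D_1,D_2)=(bx,bz)$ gives
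$$
\varepsilon^{1-m}\mathrm E_0F_\varepsilon\longrightarrow C\iint\chi(x)\chi(z)\int_{\mathbb R}|b|^me^{-b^2Q(x,z)/2}\,db\,dx\,dz ,
$$
where $C$ does not depend on $\chi$. This has the form of the right side of (5).

*Positivity.* Given $\mu$ and $X_1,\dots,X_m$, the last two observations are i.i.d., so
$$
\mathrm EF_\varepsilon=\int_{\mathbb R}\mathrm E\Bigl\{\omega\Bigl(\frac{V^2}{\varepsilon^2b^2}\Bigr)M_\chi(A,b)^2\Bigr\}\frac{db}{|b|}.
$$
Let $h=\varepsilon|b|/\sqrt m$. If $X_2,\dots,X_m$ are all within $h$ of $X_1$, then $V\le\varepsilon|b|$ and $|A-X_1|\le h$. Therefore
$$
\mathrm EF_\varepsilon\ge\mathrm E\iint\mu([a-h,a+h])^{m-1}\inf_{|a'-a|\le h}M_\chi(a',b)^2\,\mu(da)\frac{db}{|b|}.
$$
Divide by $\varepsilon^{m-1}$. Since $M_\chi$ is continuous in $a$, Fatou's lemma and (6) give (5). ∎

The kernel on the right of (5) is analytic, and the inequality passes this property to the parent. Put
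$$
\beta=\arctan\sqrt{m/n}\in[\pi/6,\pi/4),\qquad \Sigma=\{z\ne0:|\arg z|<\beta\}.
$$
Since $Q(z,\bar z)=2\{(m/n)(\operatorname{Re}z)^2-(\operatorname{Im}z)^2\}$, the number $Q_\theta=Q(e^{i\theta},e^{-i\theta})$ lies between two positive multiples of $\beta-|\theta|$ for $|\theta|<\beta$.

An *entire density* is an entire function whose restriction to $\mathbb R$ is a probability density. For such a function let
$$
\mathcal I_f(\theta)=\iint_{\mathbb R^2}f(a)^m\,|f(a+be^{i\theta})|^2\,|b|^m\,da\,db .
$$
This quantity is unchanged by a change of location or scale in $f$.

**Theorem 1 (Analytic continuation).** *Under (E), $\mu$ almost surely has an entire density $f$, and*
$$
\mathrm E\,\mathcal I_f(\theta)\le C(\beta-|\theta|)^{-(m+1)/2},\qquad|\theta|<\beta . \tag{7}
$$

*Proof.* Let $\varphi$ be the standard normal density, and consider the complex Hilbert spaces
$$
\mathcal H_0=L^2\{\varphi(a)^m|b|^m\,da\,db\},\qquad \mathcal H=L^2\{\mathrm P(d\mu)\,\lambda_\mu(da)\,|b|^m\,db\}.
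$$
For $z\in\Sigma$ put $e_z(a,b)=\varphi(a+bz)$. The identity
$$
ma^2+(a+bx)^2+(a+bz)^2=n\{a+b(x+z)/n\}^2+b^2Q(x,z) \tag{8}
$$
gives $\|e_z\|^2_{\mathcal H_0}=C\,Q(z,\bar z)^{-(m+1)/2}$. It also gives $\langle e_x,e_z\rangle_{\mathcal H_0}=C\,Q(x,z)^{-(m+1)/2}$ for $x,z>0$. The map $z\mapsto e_z$ is locally bounded and pointwise holomorphic, hence holomorphic from $\Sigma$ to $\mathcal H_0$.

Inequality (5) now reads $\bigl\|M_\chi/|b|\bigr\|_{\mathcal H}\le C\bigl\|\int\chi(x)e_x\,dx\bigr\|_{\mathcal H_0}$. It extends to complex $\chi$ by taking real and imaginary parts. There is therefore a bounded operator $B:\mathcal H_0\to\mathcal H$ sending $\int\chi(x)e_x\,dx$ to $M_\chi/|b|$. The function $\Phi_z=Be_z$ is holomorphic on $\Sigma$, and
$$
\|\Phi_z\|_{\mathcal H}^2\le C\,Q(z,\bar z)^{-(m+1)/2},\qquad \int\chi(x)\Phi_x\,dx=M_\chi/|b| . \tag{9}
$$

Expand $\Phi_z=\sum_kc_k\xi(z)^k$, where $\xi$ maps $\Sigma$ conformally onto the unit disc. For each $t<1$ the series $\sum\|c_k\|t^k$ converges, so $\sum|c_k|t^k$ converges almost everywhere. Thus $\Phi$ has a version that is holomorphic in $z$ for almost every $(\mu,a,b)$.

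Apply (9) to a countable dense family of test functions. It follows that, for almost every $(\mu,a,b)$, the law $\mu$ has density $x\mapsto\Phi_{(x-a)/b}(\mu,a,b)$ on $a+bI$. This density extends holomorphically to $a+b\Sigma$.

Fix $\mu$ outside a null set. For $\mu$-almost every $a$, the last statement holds for almost every $b$; call such an $a$ good. The corresponding intervals $a+bI$ cover $\mathbb R\setminus\{a\}$, and the extensions agree whenever the intervals overlap. So $\mu$ has a density on $(a,\infty)$ that extends to $a+\Sigma$, and a density on $(-\infty,a)$ that extends to $a-\Sigma$.

Using two distinct good points, we see that $\mu$ has a real-analytic density $f$ on all of $\mathbb R$. Its support is then $\mathbb R$, so there are good points tending to $-\infty$. Their sectors $a+\Sigma$ increase to $\mathbb C$, and $f$ is entire. Finally, $\Phi_z=f(a+bz)$ and $\lambda_\mu(da)=f(a)^m\,da$, so the bound in (9) gives (7). ∎

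## 4 Rigidity of entire densities

In this section $f$ is a fixed entire density satisfying
$$
\int_{-\beta}^{\beta}(\beta-|\theta|)^m\,\mathcal I_f(\theta)\,d\theta<\infty . \tag{10}
$$
We use Hadamard's factorisation and three-circles theorems. We also use the following consequence of the theorem of Ahlfors and Heins (1949; see Boas, 1954, Chapter 7). If $F\not\equiv0$ is bounded and holomorphic in the right half-plane, then $\log|F(x)|\ge-Cx$ for all large real $x$ outside a set of finite logarithmic measure.

### 4.1 Growth

For real $a$, let $\mathcal C_a=(a+\Sigma)\cup(a-\Sigma)$ be the double cone with apex $a$. Then $\mathcal C_a=a\,\mathcal C_1$ for $a\ne0$. Since $\sin\beta\ge\frac12$, the cone $\mathcal C_1$ contains the disc $|z|<\frac12$.

**Lemma 2.** *One has $\log|f(z)|\le C(1+|z|^3)$ on $\mathbb C$. Moreover, there is an integrable function $\Gamma\ge0$ on $\mathbb R$ such that, for every $\zeta\ne1$ in the closure of $\mathcal C_1$,*
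$$
f(a)^m|f(\zeta a)|^2\le C_\zeta\{1+\Gamma(a)\}|a|^{3n},\qquad a\in\mathbb R,\ |a|\ge2 . \tag{11}
$$

*Proof.* Let $\delta_a(z)$ be the distance from $z$ to the boundary of $\mathcal C_a$, and put
$$
\Gamma(a)=\int_{\mathcal C_a}f(a)^m|f(z)|^2\,\frac{\delta_a(z)^m}{|z-a|}\,d\mathrm{Area}(z).
$$
For $z=a+be^{i\theta}$ one has $\delta_a(z)\le|b|(\beta-|\theta|)$ and $d\mathrm{Area}=|b|\,db\,d\theta$. Hence $\Gamma$ is integrable by (10). The mean-value inequality on the disc with centre $z$ and radius $\delta_a(z)/2$ gives
$$
f(a)^m|f(z)|^2\le C\,\Gamma(a)\,|z-a|\,\delta_a(z)^{-n},\qquad z\in\mathcal C_a . \tag{12}
$$

*Order.* Choose $a_0$ with $f(a_0)>0$ and $\Gamma(a_0)<\infty$. If $\operatorname{Re}\xi>0$, the point $z=a_0+1+\xi^{1/3}$ lies in $\mathcal C_{a_0}$ and has $\delta_{a_0}(z)\ge\frac12$. By (12), $f(a_0+1+\xi^{1/3})/(1+\xi^{1/3})$ is bounded in the right half-plane. The Ahlfors–Heins theorem gives $\log f(a)\ge-Ca^3$ for large $a$ outside a set of finite logarithmic measure.

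The set $\{\Gamma>1\}$ has finite Lebesgue measure. So for every large $t$ there is $a\in[4t,8t]$ with $\Gamma(a)\le1$ and $f(a)\ge e^{-Ct^3}$. Every $z$ with $|z|\le t$ lies in $\mathcal C_a$ and has $\delta_a(z)\ge t$. Thus (12) gives $\log|f(z)|\le Ct^3$.

*The closed cone.* Choose an open disc in $\mathcal C_1$, with centre $\zeta_0$ and radius $t_0$, whose closure contains $\zeta$. Let $\mathcal M(u)$ be the maximum of $f(a)^m|f(az)|^2$ over $|z-\zeta_0|\le ut_0$, and put $\varepsilon=|a|^{-3}$. By (12) and the bound just proved,
$$
\mathcal M(1-\varepsilon)\le C\{1+\Gamma(a)\}|a|^{3n},\qquad \mathcal M(2)\le e^{C|a|^3}.
$$
The three-circles theorem gives $\mathcal M(1)\le\mathcal M(1-\varepsilon)^{1-\vartheta}\mathcal M(2)^\vartheta$ with $\vartheta=O(\varepsilon)$. This proves (11). ∎

### 4.2 Zeros

One point on the boundary of $\mathcal C_1$ plays a special part:
$$
\zeta_*=\tfrac12\bigl(-m+i\sqrt{mn}\bigr),\qquad m+\zeta_*+\bar\zeta_*=m+\zeta_*^2+\bar\zeta_*^2=0 .
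$$
At $\zeta=\zeta_*$, a Gaussian factor in $f$ contributes only a constant to the left side of (11). The inequality then becomes a constraint on the zeros of $f$.

For $z\ne0$, let $\langle z\rangle\in[0,\pi/2]$ be the angle between the line $\mathbb Rz$ and the real axis. Put
$$
R=|\zeta_*|=\{m(m+1)/2\}^{1/2}\ge1,\qquad\gamma=\langle\zeta_*\rangle=\pi/2-\beta\in(\pi/4,\pi/3].
$$
Let $\ell(z)=\log|1-z^2|+\operatorname{Re}z^2$. For $\zeta\ne0$, $t>0$ and $\alpha\in[0,\pi/2]$, define
$$
k_\zeta(t,\alpha)=m\,\ell(te^{i\alpha})+\ell(\zeta te^{i\alpha})+\ell(\bar\zeta te^{i\alpha}),\qquad
\hat k_\zeta(s,\alpha)=\int_0^\infty k_\zeta(t,\alpha)\,t^{-s-1}dt .
$$
Uniformly in $\alpha$, $k_\zeta$ is $O(t^4)$ at zero and $O(t^2)$ at infinity, with only logarithmic singularities in between. For $\zeta=\zeta_*$ the quadratic terms cancel, leaving $O(\log t)$ at infinity. The integral therefore converges absolutely, with a bound uniform in $\alpha$, for $2<s<4$. When $\zeta=\zeta_*$ it does so for $0<s<4$. Appendix A shows that, in these ranges,
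$$
\hat k_\zeta(s,\alpha)=\frac\pi s\bigl\{m\,G_s(0,\alpha)+2|\zeta|^sG_s(\langle\zeta\rangle,\alpha)\bigr\}, \tag{13}
$$
where
$$
G_s(\theta,\alpha)=\frac{\cos\{s\min(\theta,\alpha)\}\,\cos\{s\pi/2-s\max(\theta,\alpha)\}}{\sin(s\pi/2)} .
$$
At $s=2$, (13) is read as a limit. In all cases $\hat k_\zeta$ is continuous in $\alpha$.

**Lemma 3.**

*(i) If $0<s\le2$, then $\hat k_{\zeta_*}(s,\alpha)>0$ for every $\alpha$. Also $s^2\hat k_{\zeta_*}(s,\alpha)\to2n$ as $s\downarrow0$.*

*(ii) Let $2<s\le3$ and let $\nu$ be a probability measure on $[0,\pi/2]$. Then $\int\hat k_\zeta(s,\alpha)\,\nu(d\alpha)>0$ either for $\zeta=\zeta_*$ or for some $\zeta$ with $|\zeta|=\frac14$.*

*Proof.* Put $g_1(s)=m+2R^s\cos s\gamma$. We have $g_1(2)=0$, $R\ge1$ and $\pi/2<2\gamma<3\gamma\le\pi$. It follows that $g_1>0$ on $(0,2)$, $g_1'(2)<0$, and $g_1<0$ on $(2,3]$.

(i) For $\alpha\ge\gamma$, formula (13) becomes
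$$
\hat k_{\zeta_*}(s,\alpha)=\frac\pi s\,\frac{g_1(s)}{\sin(s\pi/2)}\cos\{s(\pi/2-\alpha)\}.
$$
This is positive, including at $s=2$, because $s(\pi/2-\alpha)\le2\beta<\pi/2$. At $\alpha=0$,
$$
\hat k_{\zeta_*}(s,0)=\frac\pi s\,\frac{m\cos(s\pi/2)+g_2(s)}{\sin(s\pi/2)},\qquad g_2(s)=2R^s\cos s\beta .
$$
This is clearly positive for $s\le1$. The function $g_2$ is log-concave on $[0,2]$, with $g_2(1)=\sqrt{mn}>m=g_2(2)$. Hence $g_2>m$ on $[1,2)$ and $g_2'(2)<0$, which gives positivity for $1\le s\le2$.

On $[0,\gamma]$, the function $\alpha\mapsto\hat k_{\zeta_*}(s,\alpha)$ solves $y''+s^2y=0$. It is positive at both ends and $s\gamma<\pi$, so it is positive throughout. The limit as $s\downarrow0$ is immediate from (13).

(ii) Put $H(\theta)=\int G_s(\theta,\alpha)\,\nu(d\alpha)$. The addition formulae give
$$
\int_0^{\pi/2}H(\theta)\,d\theta=\frac1s,\qquad H(\gamma)-H(0)\cos s\gamma=\int_{[0,\gamma]}\sin\{s(\gamma-\alpha)\}\,\nu(d\alpha)\ge0,
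$$
where the inequality uses $s\gamma\le\pi$. If $H(0)\ge0$, choose $\theta$ with $H(\theta)>0$ and take $\zeta=\frac14e^{i\theta}$. If $H(0)<0$, then $mH(0)+2R^sH(\gamma)\ge H(0)g_1(s)>0$, and we take $\zeta=\zeta_*$. ∎

The zeros of $f$ need not be regularly distributed. We therefore average over them with weights, in the spirit of Pólya peaks.

**Proposition 2.** *The function $f$ has finitely many zeros.*

*Proof.* Translate so that $f(0)>0$. Suppose there are infinitely many zeros $z_j$, listed with multiplicity, and write $t_j=|z_j|$ and $\alpha_j=\langle z_j\rangle$. By Lemma 2, their exponent of convergence $s_0=\inf\{s>0:\sum_jt_j^{-s}<\infty\}$ is at most $3$.

The product $f(z)f(-z)$ is an entire function of $z^2$ of order at most $3/2$. Hadamard's theorem gives
$$
\log|f(z)f(-z)|=2\log f(0)+\kappa\operatorname{Re}z^2+\sum_j\ell(z/z_j)
$$
with $\kappa$ real. Put $\Psi_\zeta(t)=\sum_jk_\zeta(t/t_j,\alpha_j)$, where $\zeta=\zeta_*$ or $|\zeta|=\frac14$. Multiply the inequalities (11) at $a=t$ and $a=-t$, and use $|f(\bar z)|=|f(z)|$. This gives
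$$
\Psi_\zeta(t)\le|\kappa|\,|m+\zeta^2+\bar\zeta^2|\,t^2+C\log t+\Gamma(t)+\Gamma(-t),\qquad t\ge2 . \tag{14}
$$
The quadratic term vanishes for $\zeta=\zeta_*$. For $t\le2$ we have $\Psi_\zeta(t)\le Ct^4$, because $\ell(z)\le C|z|^4$.

*Exponent zero.* If $s_0=0$, termwise integration and (14) give
$$
\sum_jt_j^{-s}\,\hat k_{\zeta_*}(s,\alpha_j)=\int_0^\infty\Psi_{\zeta_*}(t)\,t^{-s-1}dt\le Cs^{-2},\qquad0<s<1 .
$$
Multiply by $s^2$ and let $s\downarrow0$. By Lemma 3(i), every term is positive and tends to $2n$. This is impossible with infinitely many terms.

*Positive exponent.* Now let $s=s_0>0$. If $s\le2$, consider only $\zeta=\zeta_*$. If $s>2$, consider also every $\zeta$ with $|\zeta|=\frac14$. For small $\varepsilon>0$ put
$$
W(t)=t^{-s-\varepsilon}\min(t,t_*)^{2\varepsilon},\qquad Z=\sum_jW(t_j).
$$
The sum $Z$ is finite, and it tends to infinity with $t_*$ because $\sum_jt_j^{-s+\varepsilon}=\infty$. Choose $t_*$ so that $Z\ge1/\varepsilon$.

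Since $W(t)\le t^{-s+\varepsilon}$, the bounds on $\Psi_\zeta$ give $\int_0^\infty\Psi_\zeta(t)W(t)\,dt/t\le C_\zeta$, uniformly in small $\varepsilon$. Moreover, $u^sW(ut)/W(t)$ lies between $e^{-\varepsilon|\log u|}$ and $e^{\varepsilon|\log u|}$ for all $t,u>0$. Absolute convergence of $\hat k_\zeta$ at exponents near $s$ therefore gives
$$
\int_0^\infty k_\zeta(t/t_j,\alpha_j)W(t)\frac{dt}t=W(t_j)\{\hat k_\zeta(s,\alpha_j)+O(\varepsilon)\}
$$
uniformly in $j$, and it justifies summing over $j$.

Let $\nu_\varepsilon$ be the probability measure with mass $W(t_j)/Z$ at $\alpha_j$. We have shown that $\int\hat k_\zeta(s,\alpha)\,\nu_\varepsilon(d\alpha)\le C_\zeta\varepsilon$. Take a weak limit point $\nu$ as $\varepsilon\downarrow0$; it does not depend on $\zeta$. Then $\int\hat k_\zeta(s,\alpha)\,\nu(d\alpha)\le0$ for every $\zeta$ considered. This contradicts Lemma 3(i) if $s\le2$, and Lemma 3(ii) if $s>2$. ∎

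### 4.3 The polynomial factor

**Theorem 2 (Rigidity).** *An entire density satisfying (10) and*
$$
\liminf_{\theta\uparrow\beta}\,(\beta-\theta)^{(m+1)/2}\,\mathcal I_f(\theta)<\infty \tag{15}
$$
*is a normal density.*

*Proof.* By Lemma 2, Proposition 2 and Hadamard's theorem, $f=Pe^g$ for real polynomials $P$ and $g$ with $\deg g\le3$. Integrability on $\mathbb R$ forces $g$ to be quadratic with negative leading coefficient. After a change of location and scale we may write $f=P\varphi$.

For $\theta$ near $\beta$, restrict the integral $\mathcal I_f(\theta)$ to the region
$$
Q_\theta^{-1/2}\le b\le2Q_\theta^{-1/2},\qquad|a+(2b/n)\cos\theta|\le1 .
$$
By (8), the factor $\varphi(a)^m|\varphi(a+be^{i\theta})|^2$ is bounded below there by a positive constant. Both $|a|$ and $|a+be^{i\theta}|$ are of exact order $b$, which tends to infinity as $\theta\uparrow\beta$. Hence
$$
\mathcal I_f(\theta)\ge C^{-1}Q_\theta^{-(m+1+n\deg P)/2},
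$$
and (15) forces $\deg P=0$. ∎

## 5 The characterisation and tests of normality

**Theorem 3 (Characterisation).** *Fix $n\ge3$. Let $X_1,\dots,X_n$ be i.i.d. from a continuous law $\mu$ or, more generally, conditionally i.i.d. given a random continuous law $\mu$. The following are equivalent:*

*(i) $\mu$ is almost surely a normal law;*

*(ii) $(S_n^2,K_n)$ has the same law as under standard normal sampling;*

*(iii) Condition (E) holds.*

*Proof.* Location and scale invariance show that (i) implies (ii). Statement (ii) gives (iii) with $\rho=1$. Under (iii), Theorem 1 provides an entire density $f$ satisfying (7). By Tonelli's theorem, (10) holds almost surely. By Fatou's lemma along a sequence $\theta\uparrow\beta$, so does (15). Theorem 2 gives (i). ∎

At all but two sample sizes, the local form (iii) also lets us discard the sign of $K_n-3$.

**Corollary 1.** *If $n\notin\{8,9\}$, the two summands of $\mathrm{JB}_n$ in (1) have their Gaussian joint law only if $\mu$ is almost surely normal.*

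*Proof.* The summands determine $T_n$ up to the reflection $K_n\mapsto6-K_n$. It suffices to show that $(S^{*2},6-K^*)\notin\mathcal T$, since then $L=L_0$ near $\tau$.

For $n\ge10$ we have $K^*>3$, so $6-K^*<1+S^{*2}$, which (4) excludes. For $n\le7$ we have $S^{*2}\le0.9$ and $6-K^*\ge4.1$. The bound $K_n\le\frac12\frac{n-3}{n-2}S_n^2+\frac n2$ of Sharma and Bhandari (2015) allows kurtosis at most $3.86$ at this skewness. ∎

Random parents also arise from random projections, which are a familiar device for testing multivariate normality (Cuesta-Albertos et al., 2007). The sample size in the next result need not grow with the dimension.

**Corollary 2.** *Let $Y_1,\dots,Y_n$, $n\ge3$, be i.i.d. from an atomless law on $\mathbb R^p$, and let $\xi$ be an independent uniform unit vector. If the pair $T_n$ computed from $\xi'Y_1,\dots,\xi'Y_n$ has law $L_0$, then $Y_1$ is multivariate normal.*

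*Proof.* Since $\mathrm P(\xi'Y_1=\xi'Y_2)=0$, the conditional law of $\xi'Y_1$ given $\xi$ is almost surely continuous. By Theorem 3 it is almost surely normal. Weak limits of normal laws are normal or degenerate, so every projection of $Y_1$ is normal or degenerate. ∎

We now turn uniqueness into a uniform inequality. For a fixed continuous law $\mu$, write $L_\mu$ for the law of $T_n$ and $\mathrm E_\mu$ for expectation. Let $\Delta(\mu)$ be the infimum, over all normal laws, of the Kolmogorov distance from $\mu$.

**Theorem 4 (Moment certificate).** *For every $n\ge3$ and $\varepsilon>0$ there is a polynomial $\psi$ in two variables such that $\mathrm E_0\psi(S_n^2,K_n)=0$ and*
$$
\mathrm E_\mu\,\psi(S_n^2,K_n)\ge\Delta(\mu)-\varepsilon\qquad\text{for every continuous law }\mu . \tag{16}
$$

*Proof.* By invariance we may restrict attention to laws with $\mu((-\infty,0])=\mu([1,\infty))=\frac14$. Let $\mathcal P(\cdot)$ denote probability measures with the weak topology. Let $\mathcal K$ be the closure of the set of triples $(\mu,L_\mu,\Delta(\mu))$ in the compact space $\mathcal P([-\infty,\infty])\times\mathcal P(\mathcal T)\times[0,1]$.

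*Limit points.* Take $(\mu,L,\Delta)\in\mathcal K$. If $\mu$ has no atom in $[-\infty,\infty]$, then $L=L_\mu$ by the continuous mapping theorem. The approximating distribution functions converge uniformly, so also $\Delta=\Delta(\mu)$.

Suppose instead that $\mu$ has an atom $x$. Each of $[-\infty,0]$, $[0,1]$ and $[1,\infty]$ has mass at least $\frac14$. If $x$ is finite, there is positive probability that the first $n-1$ observations equal $x$ and the last does not. If $x$ is infinite, there is positive probability that the first $n-1$ are finite and the last equals $x$.

Couple the approximating samples so that they converge almost surely. On either of these events, their values of $T_n$ converge to $\tau_1=T_n(0,\dots,0,1)$. Hence $L$ has an atom at $\tau_1$. By contrast, $L_0$ has no atoms, since $S_n^2$ is a non-constant analytic function on the residual sphere.

*Separation.* Let $\mathcal D$ be the set of pairs $(\int L\,d\pi,\int\Delta\,d\pi)$ with $\pi\in\mathcal P(\mathcal K)$. It is compact and convex, and it contains $(L_0,0)$. If $\int L\,d\pi=L_0$, the previous step shows that $\pi$ is carried by triples with continuous $\mu$. Theorem 3 for a random parent then gives $\int\Delta\,d\pi=0$. Thus $(L_0,\varepsilon)\notin\mathcal D$.

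By the Hahn–Banach theorem there are $t\in\mathbb R$ and $\psi_1\in C(\mathcal T)$ with
$$
t\Delta-\int\psi_1\,d(L-L_0)\le t\varepsilon-1\qquad\text{for all }(L,\Delta)\in\mathcal D .
$$
Evaluation at $(L_0,0)$ shows that $t>0$. Choose a polynomial $\psi_2$ within $\frac12$ of $\psi_1$ on $\mathcal T$. Then $\psi=(\psi_2-\int\psi_2\,dL_0)/t$ satisfies (16). ∎

Skewness–kurtosis plots summarise each of many short samples by one point (see, for example, De Michele and De Bartolo, 2025). Such a plot detects every persistent departure from normality, even when no two samples have the same parent.

**Corollary 3.** *Take independent samples of a fixed size $n\ge3$ from arbitrary continuous laws $\mu_1,\mu_2,\dots$. Let $T^{(j)}$ be the value of $T_n$ in sample $j$, and put $\bar\Delta_N=N^{-1}\sum_{j\le N}\Delta(\mu_j)$.*

*(i) With $\psi$ as in Theorem 4, reject normality when $N^{-1}\sum_{j\le N}\psi(T^{(j)})>\varepsilon/2$. The probability of rejection when all parents are normal, and the probability of acceptance when $\bar\Delta_N\ge2\varepsilon$, are both at most $\exp\{-N\varepsilon^2/(8\max_{\mathcal T}\psi^2)\}$.*

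*(ii) The empirical law of $T^{(1)},\dots,T^{(N)}$ converges weakly to $L_0$ almost surely if and only if $\bar\Delta_N\to0$.*

*Proof.* In (i), the statistic has mean zero in the first case and mean at least $\varepsilon$ in the second. The bounds follow from the inequality of Hoeffding (1963).

For (ii), the strong law shows that the stated convergence is equivalent to $N^{-1}\sum_{j\le N}L_{\mu_j}\to L_0$. By (16), this implies $\limsup\bar\Delta_N\le\varepsilon$ for every $\varepsilon>0$. The converse holds because $L_\mu\to L_0$ as $\Delta(\mu)\to0$. ∎

## 6 Discussion and open problems

In the direct problem, collisions among residuals produce the singularities of the null law. In the inverse problem, the same collisions identify the parent. Conditional independence is essential here. It cannot be weakened to exchangeability of $X_1,\dots,X_n$, since every spherically symmetric vector with no mass at the origin gives the law $L_0$. Two questions remain.

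**Open problem 1 (The scalar statistic).** For $n\ge4$, does the law of $\mathrm{JB}_n$ alone characterise normality? For $n=3$ the kurtosis is constant, so Theorem 3 covers this case. For larger $n$, the level sets of $\mathrm{JB}_n$ near the corner mix the coordinates $q$ and $r$, and the positivity used in Proposition 1 is lost.

**Open problem 2 (Size of the certificate).** Theorem 4 rests on compactness and gives no bound on the degree or the supremum of $\psi$. Determine how they grow as $\varepsilon\downarrow0$, and how many samples of size $n$ are needed to detect an average distance $\varepsilon$ from normality.

For regression residuals, the two-outlier direction generally lies outside the residual space. An extension to that setting would need another part of the boundary along which two observations enter symmetrically.

## Appendix A The Mellin transform

Let $2<s<4$ and $z\notin\mathbb R$, and put $u=-z^2$. Then $t\,\partial_t\ell(tz)=-2\operatorname{Re}\{u^2t^4/(1+ut^2)\}$. Integration by parts and Euler's beta integral give
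$$
\int_0^\infty\ell(tz)\,t^{-s-1}dt=\frac{\pi\operatorname{Re}u^{s/2}}{s\sin(s\pi/2)}=\frac{\pi|z|^s\cos\{s(\pi/2-\langle z\rangle)\}}{s\sin(s\pi/2)},
$$
because $|\arg u|=\pi-2\langle z\rangle$. The logarithmic singularity is uniformly integrable, so the formula extends to real $z\neq0$ by continuity.

Let $\theta=\langle\zeta\rangle$. The two cosines arising from $z=\zeta e^{i\alpha}$ and $z=\bar\zeta e^{i\alpha}$ have sum
$$
\cos\{s(\pi/2-|\theta-\alpha|)\}+\cos\{s(\pi/2-\theta-\alpha)\}=2\sin(s\pi/2)\,G_s(\theta,\alpha).
$$
This proves (13) for $2<s<4$. For $\zeta=\zeta_*$, the left side of (13) is holomorphic in $0<\operatorname{Re}s<4$, so the identity extends to that strip.
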